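# ON THE VANISHING OF THE HAMILTONIAN IN INFINITE HORIZON OPTIMAL PROBLEMS: A DIRECT PROOF

Claude

*Autonomous unpublished manuscript*

Michel proved that an optimal solution of an autonomous discounted problem satisfies the maximum principle, possibly in abnormal form, with a maximized Hamiltonian that tends to zero. We give a short proof under his assumptions: continuous data that are continuously differentiable in the state, piecewise continuous controls, and a convergent criterion. The proof does not use the finite horizon maximum principle, a change of time, or a multiplier rule. It needs only compactness and the differentiable dependence of solutions of differential equations on initial data.

## 1. INTRODUCTION

WHEN THE HORIZON IS FINITE and the final state is free, the shadow prices vanish at the final time. Halkin [**6**] showed that they need not vanish in the limit when the horizon is infinite. Michel [**12**] found a condition that does survive in autonomous discounted problems whose criterion converges: the maximum of the Hamiltonian tends to zero.

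Michel's proof builds a problem on $[0,T]$ in which the speed of time is a new control, applies the maximum principle with a fixed endpoint, and lets $T$ go to infinity. Seierstad [**14**] extends the result to more general integrands. Khlopin [**8**] obtains further information on the shadow prices by combining Michel's change of time with Ekeland's principle and the finite horizon maximum principle. If that maximum principle is granted, the reduction to it can be made short, but the main difficulty then lies in the result quoted. Its elementary proofs [**2**, **4**, **9**, **11**] need an analysis of packets of needle variations and a multiplier rule with equality constraints. The Hamilton-Jacobi equation offers another route, but it presupposes a differentiable value function.

We prove the theorem directly. Once the value of the remaining program is taken as a state variable, the hypothesis reduces to three immediate properties of one set $K$. We vary the optimal control by *inserting* a constant arc or by *deleting* an arc. Each variation is a composition of flows, so it is smooth without any estimate. Insertions bound the Hamiltonian from above and deletions bound it from below. One minimization on a cube and one compactness argument supply the multipliers for the whole half-line. Counting prerequisites, this is simpler than the other proofs known to us.

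The tools have precedents. Rejoining a translate of the optimal path is Michel's idea. Future utility is used as a state variable in the theory of recursive preferences [**5**]. Boundary trajectories, packets of variations, and variations of time go back to [**13**], and their description by flows is in the manner of [**1**]. Dmitruk and Osmolovskii [**4**, Remark 4], whose work is the closest in method, observe that inserted arcs give a smooth endpoint map. They credit this device, and the use of the finite intersection property, to Dubovitskii and Milyutin. Minimizing a penalized distance is a finite dimensional form of an argument of Clarke [**3**]; see also McShane [**10**]. Our contribution is to combine these tools around $K$, so that no finite horizon problem is needed.

Section 2 states the lemma and the theorem, Section 3 recovers Michel's corollary, and Section 4 describes $K$ in two examples. The Appendix contains all the proofs.

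## 2. NECESSARY CONDITIONS IN AN INFINITE HORIZON

We consider the problem of [**12**]. *Maximize*

$$(1)\qquad \int_0^\infty e^{-rt}g(X(t),C(t))\,dt$$

subject to

$$(2)\qquad \dot X(t)=f(X(t),C(t)),\qquad X(0)=X_0 .$$

Here $r$ is any real number, the state lies in an open set $E\subset R^n$, and the control lies in a topological space $B$. The functions $f$, $g$ and their state derivatives $f_X$, $g_X$ are continuous on $E\times B$.

Controls are piecewise continuous in the usual sense. They have finitely many discontinuities in each bounded interval and have one-sided limits. At a discontinuity, the value of the control is taken to be one of these limits. Differential equations are required to hold where the control is continuous.

DEFINITIONS: A pair $(X,C)$ on $[0,\infty)$ is *admissible from* $x$ when $\dot X=f(X,C)$, $X(0)=x$, and the integral (1) converges. That integral is its *value*. An *optimal solution* is a pair of greatest value among those admissible from $X_0$.

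Fix an optimal solution $(\bar X,\bar C)$ and put

$$(3)\qquad W(t)=e^{rt}\int_t^\infty e^{-rs}g(\bar X(s),\bar C(s))\,ds .$$

Then $\bar y(t)=(\bar X(t),W(t))$ is a solution, with control $\bar C$, of the autonomous system

$$(4)\qquad \dot y=F(y,C),\qquad\text{where}\qquad F((x,w),c)=\big(f(x,c),\;rw-g(x,c)\big).$$

Write $z_0=\bar y(0)$ and $u=(0,1)\in R^n\times R$, and define

$$K=\{(x,w)\in E\times R:\ \text{some pair admissible from } x \text{ has value at least } w\}.$$

LEMMA: (a) *$\bar y(t)\in K$ for all $t\ge0$.* (b) *For $\sigma>0$, we have $K-\sigma u\subset K$ and $z_0+\sigma u\notin K$.* (c) *If $y$ solves* (4) *on $[s,t]$ with some control, and $y(t)\in K$, then $y(s)\in K$.*

PROOF: Given in the Appendix.

THEOREM (Michel): *Under the assumptions above, to each optimal solution $(\bar X,\bar C)$ there correspond $a\in R$, $A\in R^n$, and continuous functions $P:[0,\infty)\to R^n$ and $q:[0,\infty)\to R$ with the following properties:*

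(i) *$a\ge0$ and $(a,A)\ne0$;*

(ii) *$P(0)=A$ and*

$$(5)\qquad \dot P(t)=-ae^{-rt}g_X(\bar X(t),\bar C(t))-P(t)\cdot f_X(\bar X(t),\bar C(t));$$

(iii) *$\dot q(t)=rae^{-rt}g(\bar X(t),\bar C(t))$, and $q(t)\to0$ as $t\to\infty$;*

(iv) *for every $t\ge0$, the value $c=\bar C(t)$ maximizes over $B$ the Hamiltonian*

$$H(t,c)=ae^{-rt}g(\bar X(t),c)+P(t)\cdot f(\bar X(t),c);$$

(v) *for every $t\ge 0$, this maximum is $M(t)=H(t,\bar C(t))=-q(t)$.*

PROOF: Given in the Appendix.

REMARKS: The vector $(-A,a)$ plays the part of an outward normal to $K$ at $z_0$. Along the optimal path, the Hamiltonian of system (4) is $H+q$. Conclusions (iv) and (v) are therefore the two inequalities

$$(6)\qquad H(t,c)+q(t)\ \le\ 0\ \le\ H(t,\bar C(t))+q(t)\qquad (c\in B).$$

The first says that nothing is gained by inserting an arc with control $c$ at time $t$. The second says that nothing is gained by deleting an arc of the optimal control.

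The convention at discontinuities only gives a meaning to $\bar C(t)$ there. Without it, (iv) and (v) hold at the points of continuity, and $\max_c H(t,c)=-q(t)$ still holds for every $t$.

## 3. CONSEQUENCE FOR THE TRANSVERSALITY CONDITION

Michel's sufficient condition for $P(t)\to0$ follows at once, together with a bound.

COROLLARY: *Suppose that $g\ge0$ and that, for some $\rho>0$ and all large $t$, the set $f(\bar X(t),B)$ contains the closed ball of radius $\rho$ about $0$. Then the multipliers of the theorem satisfy $\rho\|P(t)\|\le M(t)$ for large $t$, and so $P(t)\to0$.*

PROOF: Given in the Appendix.

## 4. EXAMPLES

EXAMPLE 1 (*Halkin* [**6**]): Let $r=0$, $f=g=(1-x)c$, $B=[0,2]$, and $X_0=0$. The value of a pair is $X(\infty)-X(0)$. From $x<1$ the state stays below $1$, and it tends to $1$ under the control $\bar C\equiv1$. Thus, in the region $x<1$, the set $K$ is given by $x+w\le1$. Its normal $(-A,a)=(1,1)$ yields $P\equiv-1$ and $H\equiv0$. The Hamiltonian vanishes although the shadow price does not.

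EXAMPLE 2 (*Michel's abnormal problem* [**12**]): Let $r=1$, $f=g=2x+c$, $B=(-\infty,0]$, and $X_0=0$. Along any path from $x$ we have $g\le2xe^{2t}$. Hence no pair is admissible from $x<0$, and the best value from $0$ is $0$. From $x>0$, using $c=0$ until time $T$ and then holding the state constant gives the value $2x(e^T-1)$, which is unbounded in $T$. Therefore

$$K=\{(x,w):x>0\}\cup\{(0,w):w\le0\}.$$

The normal at $z_0=(0,0)$ is horizontal, which corresponds to $a=0$. Here $K$ is not closed and the value function is infinite at nearby states, so a general proof cannot assume regularity of either.

## 5. CONCLUSION

Michel's condition expresses the freedom to lengthen or shorten an initial part of the program and then resume the optimal path. Varying these lengths directly gives the maximum condition and the value of the maximum together. No problem with a finite horizon has to be solved along the way.

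## APPENDIX

PROOF OF THE LEMMA: (a) The pair $(\bar X(t+\cdot),\bar C(t+\cdot))$ is admissible from $\bar X(t)$ and has value $W(t)$.

(b) The first assertion follows from the definition of $K$. The second is the optimality of $(\bar X,\bar C)$.

(c) Since (4) is autonomous, we may take $s=0$. Writing $y=(X,w)$ and integrating the last equation of (4), we get

$$w(0)=\int_0^te^{-r\tau}g(X(\tau),C(\tau))\,d\tau+e^{-rt}w(t).$$

Continue $(X,C)$ after time $t$ by a pair admissible from $X(t)$ with value at least $w(t)$. The resulting pair is admissible from $X(0)$ and has value at least $w(0)$. ∎

PROOF OF THE THEOREM: We use one standard fact [**7**, Chapter V]. Suppose that $G(t,y)$ and $G_y(t,y)$ are continuous on an open set. Then the solution of $\dot y=G(t,y)$ is a $C^1$ function of the time and the initial data, on an open domain. Its derivative with respect to the initial state solves $\dot Z=G_yZ$.

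Let $\theta^c_\epsilon$ be the local flow of $F(\cdot,c)$. Let $\Phi_t(z)$ be the value at time $t$ of the solution of (4) with control $\bar C$ that starts from $z$ at time $0$. Call $t>0$ *regular* if $\bar C$ is continuous at $t$, and hence near $t$.

Apply the standard fact on the successive pieces of $\bar C$, each prolonged by constants. It shows that $\Phi_t$ is a $C^1$ diffeomorphism between neighborhoods of $z_0$ and $\bar y(t)$, and that $(s,z)\mapsto\Phi_s(z)$ is $C^1$ near $(t,z_0)$ when $t$ is regular. It also shows that $R(t)=[D\Phi_t(z_0)]^{-1}$ is continuous and satisfies

$$(7)\qquad \dot R(t)=-R(t)F_y(\bar y(t),\bar C(t)),\qquad R(0)=I .$$

Put $K_t=\Phi_t^{-1}(K)$. By parts (a) and (c) of the lemma,

$$(8)\qquad z_0\in K_t\subset K_s\subset K_0=K\qquad(0\le s\le t).$$

*Step 1: The variations.* For regular $t$ and $c\in B$, consider the following maps $m(\epsilon,z)$. Each is $C^1$ near $(0,z_0)$ and satisfies $m(0,z)=z$. We record its date and its velocity $v=\partial_\epsilon m(0,z_0)$.

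| Variation | Date | $m(\epsilon,z)$ | $v$ |
|---|---|---|---|
| insertion of $c$ | $t$ | $\Phi_t^{-1}\circ\theta^c_{-\epsilon}\circ\Phi_t(z)$ | $-R(t)F(\bar y(t),c)$ |
| deletion | $t$ | $\Phi_t^{-1}\circ\Phi_{t+\epsilon}(z)$ | $R(t)F(\bar y(t),\bar C(t))$ |
| disposal | $0$ | $z-\epsilon u$ | $-u$ |

Let $\epsilon\ge0$. Wherever they are defined, an insertion sends $K_t$ into $K_t$ by part (c) of the lemma, a deletion sends $K_{t+\epsilon}$ into $K_t$ by definition, and the disposal sends $K_0$ into $K_0$ by part (b).

Take finitely many distinct variations $m_1,\dots,m_N$, with velocities $v_1,\dots,v_N$. Number them so that their dates satisfy $t_1\le\dots\le t_N$ and so that a deletion comes last among the variations of its date. Put $t_{N+1}=t_N+1$, and define

$$\Gamma(\epsilon_1,\dots,\epsilon_N)=m_1\big(\epsilon_1,\,m_2(\epsilon_2,\dots,m_N(\epsilon_N,z_0)\dots)\big).$$

This map is $C^1$ near $0$. It equals $m_j(\epsilon_j,z_0)$ on the $j$th axis, so $\Gamma(0)=z_0$ and $\partial_j\Gamma(0)=v_j$.

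If $m_j$ is a deletion, then $t_j<t_{j+1}$, so $t_j+\epsilon_j\le t_{j+1}$ for small $\epsilon_j$. By (8), every $m_j(\epsilon_j,\cdot)$ therefore sends $K_{t_{j+1}}$ into $K_{t_j}$ for small $\epsilon_j\ge0$. Since $z_0\in K_{t_{N+1}}$, it follows that $\Gamma(\epsilon)\in K_{t_1}\subset K$ for all small $\epsilon\ge0$.

*Step 2: A common normal.* Let $\eta>0$. Choose $\delta>0$ so small that, on the cube $[0,\delta]^N$, the map $\Gamma$ takes its values in $K$ and $\|\partial_j\Gamma-v_j\|\le\eta$ for all $j$. By part (b) of the lemma, the point $z^*=z_0+(\eta\delta/2)u$ is not in $K$. Using the Euclidean norm, let $\epsilon^*$ minimize

$$L(\epsilon)=\|z^*-\Gamma(\epsilon)\|+\eta(\epsilon_1+\dots+\epsilon_N)$$

on the cube. Because $\Gamma(\epsilon^*)\ne z^*$, the function $L$ is differentiable at $\epsilon^*$. Because $L(\epsilon^*)\le L(0)=\eta\delta/2$, each $\epsilon_j^*$ is at most $\delta/2$ and can be increased within the cube. Hence, if $\nu$ is the unit vector in the direction of $z^*-\Gamma(\epsilon^*)$,

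$$0\le\partial_jL(\epsilon^*)=\eta-\nu\cdot\partial_j\Gamma(\epsilon^*),\qquad\text{and so}\qquad \nu\cdot v_j\le2\eta\quad(j=1,\dots,N).$$

Now consider the closed subsets $\{\nu:\nu\cdot v\le2\eta\}$ of the unit sphere of $R^{n+1}$, where $v$ runs over the velocities of all variations and $\eta$ over the positive numbers. We have just shown that any finitely many of them intersect. By compactness they all do. So there is a unit vector $\nu$ with

$$(9)\qquad \nu\cdot v\le0\qquad\text{for the velocity } v \text{ of every variation.}$$

*Step 3: The conclusions.* Write $\nu=(-A,a)$. For the disposal, (9) gives $a\ge0$, which proves (i).

Regard $\nu$ as a row and write $\nu R(t)=(-P(t),\lambda(t))$. Since

$$F_y=\begin{pmatrix}f_X&0\\-g_X&r\end{pmatrix},$$

equation (7) reads $\dot\lambda=-r\lambda$ and $\dot P=-\lambda g_X-P\cdot f_X$, with $\lambda(0)=a$ and $P(0)=A$. Thus $\lambda(t)=ae^{-rt}$, and (ii) holds.

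Define $q(t)=-rae^{-rt}W(t)$. By (3) and the convergence of (1), it satisfies (iii). By (4),

$$-\nu R(t)F(\bar y(t),c)=H(t,c)+q(t).$$

For insertions and deletions, (9) is therefore exactly (6), at every regular $t$. Any $t\ge0$ is a limit of regular times $t_k$ with $\bar C(t_k)\to\bar C(t)$, so (6) holds for all $t$ by continuity. Taking $c=\bar C(t)$ in (6) gives (v). The left inequality of (6) then gives (iv). ∎

PROOF OF THE COROLLARY: For large $t$, choose $c$ with $P(t)\cdot f(\bar X(t),c)=\rho\|P(t)\|$. Since $ag\ge0$, we obtain $\rho\|P(t)\|\le H(t,c)\le M(t)=-q(t)$, which tends to $0$. ∎
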